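# A Sharp Time–Memory Trade-off for Smooth, Globally Convergent Iterations for the Generalized Inverse

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how fast a smooth stationary iteration can compute the generalized inverse if, as in the method of Xia, Chen and Shan, its state must converge for every matrix and every initial point. Smooth means that the update has a locally Lipschitz derivative. Steps are counted in exact arithmetic, in the worst case over a sufficiently large fixed ball of initial points and over matrices of norm one and condition number at most κ. For m × n matrices with (m−1)(n−1) ≥ 2, every such iteration with N real state variables needs Ω(κ^{1/N}) steps. This order is attained for every N if smooth matrix functions may be evaluated. Furthermore, for every ℓ ≥ 1 we construct such an iteration that inverts no matrix, stores two matrices and ℓ scalars, and reaches relative error ε in O(κ^{1/ℓ} + log(1/ε)) steps. For square matrices of order at least three, no such iteration with the same storage that treats the coordinates symmetrically has an exponent below 1/(ℓ+6).

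**Keywords:** Generalized inverse, global convergence, lower bound, time–memory trade-off, KKT equations

## I. INTRODUCTION

The generalized inverse $A^+$ extends matrix inversion to singular and rectangular matrices, and it gives the minimum-norm solutions of least-squares problems [2]. The cost of computing it by iteration is governed by the condition number $\kappa=\|A\|\,\|A^+\|$.

The available iterations are of two kinds. The Newton iteration and its higher-order variants [3–7] take $O(\log\kappa)$ steps, but only from a suitable initial matrix. Linearly convergent methods [1,8] ask less of the initial matrix. In particular, Xia, Chen and Shan [1] used a KKT formulation to obtain iterations whose state converges for every matrix and from every initial point. Their accelerated scheme can take order $\kappa^4$ steps. This raises the question of how much of the gap between $\log\kappa$ and $\kappa^4$ is forced by unconditional convergence.

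The lower bounds known to us do not answer it. The closest is due to Arjevani, Shalev-Shwartz and Shamir [9], who obtained the order $\kappa^{1/p}$ for a class of stationary *linear* iterations that store $p$ iterates and minimize positive definite quadratics. It does not cover nonlinear updates such as Newton's. Bounds on matrix–vector products [10] do not apply when each step reads the whole matrix. The impossibility theorems for error control of $A^+$ on Turing machines [11] and for purely iterative root finding [12] give no step count in terms of $\kappa$.

We answer the question for all smooth stationary iterations, linear or not.

1. With $N$ state variables and $(m-1)(n-1)\ge2$, the best possible worst-case count has order exactly $\kappa^{1/N}$, when the work within a step is unrestricted (Theorems 1 and 3).
2. For square matrices of order at least three and iterations that treat the coordinates symmetrically, the exponent has a lower bound independent of the order (Corollary 1). An inverse-free modification of the scheme in [1] matches this bound up to six scalars of storage (Theorem 4).
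3. Even if the state is not required to converge, a count of $O(\log\kappa)$ on every ball of initial points forces every orbit to be unbounded at every rank-deficient matrix of norm one (Theorem 2).

For $N=1$ the mechanism is the slow passage near a vanished fixed point, familiar from intermittency [13]. We also borrow finite-time shadowing through a right inverse [14], the test-function method for differential inequalities [15], and Newton tracking of an inverse along a homotopy [16].

Section II sets up the model. Section III proves the lower bounds, and Section IV constructs the acceleration schemes. Section V examines the hypotheses through three examples, and Section VI concludes.

## II. FORMULATIONS

Let $A\in\mathbb R^{m\times n}$ with $m,n\ge2$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ may depend on the iteration, the dimensions and the bound on the initial point, but never on $\kappa$ or $\varepsilon$.

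Put $B=(A^TA)^2$. The KKT formulation of [1] is $BY=A^T$, $X=A^TAY$, and its accelerated scheme is

$$Y_{k+1}=Y_k+(I+B)^{-1}(A^T-BY_k),\qquad X_k=A^TAY_k. \tag{1}$$

More generally, an *iteration with $N$ state variables* is

$$y_{k+1}=F(A,y_k),\qquad X_k=G(A,y_k), \tag{2}$$

where $F$ and $G$ are continuous on all of $\mathbb R^{m\times n}\times\mathbb R^N$. Any counter must be part of the state. We call (2)

- *smooth* if $F$ has a locally Lipschitz derivative in $(A,y)$;
- *unconditionally convergent* if, for every $A$ and $y_0$, the sequence $y_k$ converges and $X_k\to A^+$.

Scheme (1) has both properties.

Let $T(A,y_0)$ be the first $k$ with $\|X_k-A^+\|\le\frac12\|A^+\|$, and define

$$T_\rho(\kappa)=\sup\{T(A,y_0):\ \|A\|=1,\ \|A^+\|\le\kappa,\ \|y_0\|\le\rho\}.$$

The hard matrices lie near a drop in rank. Let $\|A_0\|=1$ and $\operatorname{rank}A_0<\min\{m,n\}$. Take $E\ne0$ with $A_0^TE=0$ and $EA_0^T=0$, scaled so that $\|E^+\|=1$. For all large $\kappa$, the matrix

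$$A_\kappa=A_0+E/\kappa \tag{3}$$

satisfies $\|A_\kappa\|=1$ and $\|A_\kappa^+\|=\kappa$.

Let (2) be smooth, and let $\bar y_0,\dots,\bar y_t$ be an orbit for $A_0$. Put $J_k=D_yF(A_0,\bar y_k)$ and $b_k=D_AF(A_0,\bar y_k)E$. For $e=(e_0,\dots,e_t)$ define

$$(Le)_k=e_{k+1}-J_ke_k\qquad(0\le k<t).$$

Sequences carry the norm $\|e\|_\infty=\max_k\|e_k\|$.

**Lemma 1.** Suppose that $\|\bar y\|_\infty\le\rho-1$, that $L$ has a linear right inverse $Q$ of norm at most $\gamma$, and that $L\xi=b$ with $\|\xi\|_\infty\le\beta$, where $\beta,\gamma\ge1$. There is a constant $C$, depending only on $F,G,A_0,E,\rho$, such that $\kappa\ge C\beta\gamma$ implies $T(A_\kappa,y_0)>t$ for some $y_0$ with $\|y_0\|\le\rho$. If $\xi$ and all sequences in the range of $Q$ vanish at $k=0$, then one can take $y_0=\bar y_0$.

**Proof.** The sequence $\bar y+e$ is an orbit for $A_\kappa$ exactly when

$$Le=b/\kappa+r(e),$$

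where $r$ is the Taylor remainder. For $\kappa\ge1$ and $\|e\|_\infty\le1$, smoothness gives $\|r(e)\|_\infty\le C_1(1/\kappa+\|e\|_\infty)^2$.

If $\kappa\ge\max\{2\beta,\,9C_1\beta\gamma\}$, the continuous map $e\mapsto\xi/\kappa+Qr(e)$ sends the ball $\|e\|_\infty\le2\beta/\kappa$ into itself. By Brouwer's theorem it has a fixed point, which gives an orbit with $\|y_k\|\le\rho$ for $k\le t$. Under the additional hypothesis, the fixed point has $e_0=0$.

Since $G$ is continuous, $\|X_k\|\le C_2$ along this orbit. For $\kappa>2C_2$, none of these outputs is within $\kappa/2$ of $A_\kappa^+$. ∎

## III. LOWER BOUNDS

We first apply Lemma 1 to a constant orbit. A direct estimate gives the exponent $1/(2N)$. The sharp exponent comes from choosing $E$ so that it does not excite the longest Jordan chain.

**Theorem 1.** Let $(m-1)(n-1)\ge2$. For every smooth, unconditionally convergent iteration with $N$ state variables there are $\rho,c>0$ such that

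$$T_\rho(\kappa)\ge c\,\kappa^{1/N}\quad\text{for all large }\kappa.$$

**Proof.** Let $A_0$ have a one in position $(1,1)$ and zeros elsewhere. Let $\mathcal E$ be the space of matrices with zero first row and column. Then $\dim\mathcal E\ge2$, and every nonzero element of $\mathcal E$ can be scaled for use in (3).

The limit $y^*$ of any orbit for $A_0$ is a fixed point. Take $\bar y_k=y^*$ and $\rho=\|y^*\|+1$. Then $J_k=J$ and $b_k=b$ are constant, and $b$ depends linearly on $E$.

We solve $e_{k+1}=Je_k+r_k$ in each Jordan block of $J$.

- If the eigenvalue has modulus less than one, solve forward from $e_0=0$. The solution operator has norm $O(1)$.
- If the modulus exceeds one, solve backward from $e_t=0$. The norm is again $O(1)$.
- If the modulus is one and the block has size $d$, solve forward. The $k$th power of the block is $O(k^{d-1})$, so the norm is $O(t^d)$.

Let $a$ be the largest size of a block of the third kind, with $a=0$ if there is none. Taking real parts gives a real right inverse $Q$ with $\gamma\le Ct^a$.

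If $2a\le N$, take any admissible $E$ and $\xi=Qb$. Then $\beta\gamma\le Ct^{N}$.

If $2a>N$, the block of size $a$ is unique, so its eigenvalue is real. Hence $\mathbb R^N=V_1\oplus V_2$, where both summands are $J$-invariant and $V_1$ carries this block. The subspace $(I-J)V_1$ has codimension at most one in $V_1$. Since $\dim\mathcal E\ge2$, we can choose $E\ne0$ so that the $V_1$-component of $b$ equals $(I-J)v$ for some $v\in V_1$.

The constant sequence $v$ then solves the $V_1$-component of $L\xi=b$. The $V_2$-component has a solution of size $O(t^{N-a})$, because $\dim V_2=N-a$. Thus $\beta\le Ct^{N-a}$, and again $\beta\gamma\le Ct^N$.

In both cases $E$ is independent of $t$. Lemma 1 gives $T_\rho(\kappa)>t$ whenever $t\ge1$ and $\kappa\ge Ct^N$. ∎

When the state contains matrices, $N$ grows with their order. Symmetry removes this dependence. Let $m=n$, and let the state consist of $p$ matrices of order $n$ and $\ell$ scalars. A signed permutation matrix $P$ acts on $A$ and on each stored matrix by $Z\mapsto PZP^T$, and it fixes the scalars. Call the iteration *symmetric* if $F$ commutes with all these actions. Every update written with sums, products, transposes, inverses, the identity, and scalar functions of traces and stored scalars is symmetric.

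**Corollary 1.** Let $m=n\ge3$. Every symmetric, smooth, unconditionally convergent iteration that stores $p$ matrices and $\ell$ scalars satisfies $T_\rho(\kappa)\ge c\,\kappa^{1/(3p+\ell)}$ for some $\rho,c>0$ and all large $\kappa$.

**Proof.** Take $A_0=\operatorname{diag}(1,\dots,1,0,0)$, and let $\mathcal E$ consist of the diagonal matrices supported on the last two positions. Consider the group of signed permutations that preserve each of the last two coordinate axes. It fixes every matrix in $A_0+\mathcal E$.

A matrix is fixed by this group exactly when it is diagonal and its first $n-2$ diagonal entries agree. The fixed states therefore form a subspace of dimension $3p+\ell$, and this subspace is invariant under $F(A,\cdot)$ for $A\in A_0+\mathcal E$. The proof of Theorem 1 uses only these matrices, so it applies to the restricted iteration. ∎

The slow initial point in Theorem 1 may depend on $\kappa$, and the proof needs a fixed point. Part (i) of the next theorem treats a prescribed initial point, and part (ii) dispenses with the fixed point.

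**Theorem 2.** Let (2) be smooth, and let $A_0$ and $A_\kappa$ be as in (3).

(i) Suppose that the orbit of $y_0$ for $A_0$ converges geometrically to a point at which $D_yF$ has spectral radius at most one. Then $T(A_\kappa,y_0)\ge c\,\kappa^{1/(2N)}$ for all large $\kappa$.

(ii) Suppose that some orbit for $A_0$ is bounded. Then $T_\rho(\kappa)/\log\kappa\to\infty$ for some $\rho$.

**Proof.** (i) Let $J=\lim J_k$. Then $\|J_k-J\|\le Cq^k$ for some $q<1$, and $\|J^k\|\le C(1+k)^{N-1}$. The solution of $Le=r$ with $e_0=0$ satisfies

$$e_k=\sum_{i<k}J^{k-1-i}\big(r_i+(J_i-J)e_i\big).$$

Hence $z_k=\|e_k\|/(1+k)^N$ obeys

$$z_k\le C\|r\|_\infty+C\sum_{i<k}q^i(1+i)^Nz_i .$$

The discrete Gronwall inequality gives $z_k\le C\|r\|_\infty$. Lemma 1 now applies with $\beta,\gamma\le Ct^N$ and with the initial point unchanged.

(ii) For a window $\mathcal I$ of consecutive steps of the bounded orbit, let $L_{\mathcal I}$ be the corresponding operator and $H_{\mathcal I}=L_{\mathcal I}L_{\mathcal I}^T$. These matrices are principal submatrices of one block tridiagonal matrix, whose diagonal blocks $I+J_kJ_k^T$ are bounded. Since $L_{\mathcal I}$ has a maximal square submatrix that is unit triangular, the Cauchy–Binet formula gives $\det H_{\mathcal I}\ge1$.

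Put $a_t=\sup_{|\mathcal I|=t}\log\det H_{\mathcal I}$ and $a_0=0$. By Fischer's determinant inequality, $a_t$ is subadditive. By Fekete's lemma there is $\mu\ge0$ such that

$$a_t\ge\mu t,\qquad \omega_t:=\max_{i\le t}(a_i-\mu i)=o(t).$$

Choose a window of length $t$ whose matrix $H$ has $\log\det H\ge\mu t-1$. Deleting its $k$th block row and column leaves the direct sum of the matrices of two windows of total length $t-1$. The Schur complement $\Sigma_k=((H^{-1})_{kk})^{-1}$ therefore satisfies

$$\log\det\Sigma_k\ge\mu t-1-\mu(t-1)-2\omega_t\ge-1-2\omega_t .$$

Also $0\prec\Sigma_k\preceq H_{kk}\preceq CI$. It follows that $\|\Sigma_k^{-1}\|\le Ce^{2\omega_t}$, and so $\operatorname{tr}H^{-1}\le Cte^{2\omega_t}$.

The right inverse $Q=L^TH^{-1}$ has squared spectral norm $\|H^{-1}\|$. Passing to the maximum norm costs a factor at most $\sqrt t$. With $\xi=Qb$ we may thus take $\beta\gamma=e^{o(t)}$. For any fixed $D>0$ and $t=\lceil D\log\kappa\rceil$, the condition $\kappa\ge C\beta\gamma$ of Lemma 1 holds for all large $\kappa$. ∎

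**Remark 1.** Errors in the null-space block of the Newton iteration are known to double at each step on a singular matrix [5]. Theorem 2(ii) shows that some growth of the state is unavoidable in any smooth iteration that takes $O(\log\kappa)$ steps on every ball of initial points.

## IV. ACCELERATION SCHEMES

Both schemes below raise a gain $\lambda=e^w$ until it resolves the smallest nonzero singular value. The variable $w$ must stop when an input $\delta\ge0$ vanishes, yet advance quickly when $\delta$ is tiny. We first construct a clock with $\ell$ variables that does this.

**The local model.** For $v=(v_0,\dots,v_{\ell-1})$ consider the update

$$v_i'=v_i+v_{i+1}\quad(i<\ell-1),\qquad v_{\ell-1}'=v_{\ell-1}+f(v)+\delta. \tag{4}$$

We need $f$ to be comparable to $\|v\|^2$. For $\delta=0$ we also need an invariant curve leading into the origin.

Let $z(\theta)=(-\theta)^{-\ell}$, and let $\Delta$ be the forward difference. As a function of $\zeta=1/\theta$, the difference $\Delta^iz$ is analytic at zero, has order exactly $\ell+i$, and has leading sign $(-1)^{\ell+i}$. Therefore

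$$\Delta^\ell z-\sum_{i=1}^{\ell-1}(\Delta^iz)^2=\pi(\zeta)^2$$

for a real analytic germ $\pi$ of order exactly $\ell$.

Sorting exponents modulo $\ell$ writes each germ of order at least $\ell$ as a combination of $\zeta^\ell,\dots,\zeta^{2\ell-1}$, with coefficients analytic in $z=\pm\zeta^\ell$. The coefficient matrix of $z,\Delta z,\dots,\Delta^{\ell-1}z$ is triangular and invertible at zero. Hence $\pi=\sum_{i<\ell}\alpha_i(z)\Delta^iz$ with analytic $\alpha_i$, and $\alpha_0(0)\ne0$. Define

$$f(v)=\Big(\sum_{i=0}^{\ell-1}\alpha_i(v_0)v_i\Big)^2+\sum_{i=1}^{\ell-1}v_i^2 .$$

Near the origin, $c\|v\|^2\le f(v)\le C\|v\|^2$. On the curve $v(\theta)=(z,\Delta z,\dots,\Delta^{\ell-1}z)$ we have $f=\Delta^\ell z$. Thus (4) with $\delta=0$ maps $v(\theta)$ to $v(\theta+1)$ for large $\theta$.

**The clock.** Write $v=(u,w)$ with $u\in\mathbb R^{\ell-1}$; for $\ell=1$ there is no $u$. By blending with a positive constant, extend $f$ to a $C^\infty$ function that is 1-periodic in $w$ and bounded away from zero outside every periodic neighborhood of $\{0\}\times\mathbb Z$.

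The tail of the curve is a graph $u=\Gamma(w)$ over an interval $[-\eta_0,0)$. Extend $\Gamma$ to a 1-periodic $C^\infty$ function on $\mathbb R\setminus\mathbb Z$. Along the curve $f=o(|w|)$. We can therefore fix $0<\eta\le\min\{\eta_0/2,\,1/(100\sqrt n)\}$ so small that

- $f\le\eta/2$ on the part of the curve over $[-2\eta,0)$;
- $\|v\|^2\le Cf(v)$ whenever $|w|\le\frac12$ and $f(v)\le\eta/2$.

Choose three $C^\infty$ functions as follows.

- $\chi:\mathbb R\to[0,1]$ is 1-periodic, equals one within $\eta/2$ of $\mathbb Z$, and vanishes at distance at least $\eta$ from $\mathbb Z$.
- $\nu$ is 1-periodic, with $\nu(w)=w$ for $|w|\le\frac14$.
- $h$ is nondecreasing, with $h(x)=x$ for $x\le\eta/2$ and $h\le\eta$.

One step of the clock with input $\delta\ge0$ is

$$\begin{aligned}
\tilde u&=\chi(w)u+(1-\chi(w))\Gamma(w),\\
u_i'&=\tilde u_i+\tilde u_{i+1}\quad(0\le i\le\ell-2),\\
w'&=w+h\big(f(\tilde u,w)+\delta\big),
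\end{aligned}\tag{5}$$

where $\tilde u_{\ell-1}$ stands for $\nu(w)$. This is a $C^\infty$ map, and

$$\min\{\delta,\eta/2\}\le w'-w\le\eta. \tag{6}$$

**Lemma 2.** For every initial point and all inputs $\delta_k\ge0$, the clock has the following properties.

(a) If $w_k$ is bounded, then $(u_k,w_k)$ converges and $\delta_k\to0$.

(b) During any stretch of steps with $\delta_k=0$, the variable $w$ increases by less than 2.

(c) There is a constant $C_0$, independent of the initial point and the inputs, with this property. If $w_k$ lies in an interval of length one for $t\ge C_0$ consecutive steps, then the mean of $\delta_k$ over some set of at least $t/C_0$ of these steps is at most $C_0t^{-2\ell}$.

**Proof.** (a) The increments of $w_k$ tend to zero, so $f(\tilde u_k,w_k)+\delta_k\to0$. Thus $w_k$ tends to an integer and $\tilde u_k\to0$. By (5), $u_k\to0$.

(b) Let $j$ be the least integer for which $j-2\eta$ is at least the starting value of $w$. By (6), $w$ must visit $[j-2\eta,j-\eta]$ before exceeding $j-\eta$. There $\chi=0$, so $(\tilde u,w-j)$ lies on the invariant curve. On the curve $\tilde u=u$ and $h(f)=f$. The state therefore follows the curve for the rest of the stretch, and $w$ stays below $j$.

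(c) Call a step regular if $\operatorname{dist}(w_k,\mathbb Z)\le\eta/2$ and $d_k:=f(\tilde u_k,w_k)+\delta_k\le\eta/2$. Every other step increases $w$ by at least a fixed amount, so there are only $O(1)$ of them. Hence there is a run of $t'\ge ct$ regular steps, with $t'$ divisible by four. Number them $0,\dots,t'-1$.

During the run $w$ stays near one integer $j$, and $(u_k,w_k-j)$ obeys (4). Its components are therefore the differences $\Delta^iz_k$, $i<\ell$, of a scalar sequence with $\Delta^\ell z_k=d_k$. Each of $z_k,\dots,z_{k+\ell}$ is a fixed linear combination of these differences and $d_k$. By the choice of $\eta$,

$$\sum_{i=0}^{\ell}z_{k+i}^2\le Cd_k. \tag{7}$$

Let $\psi(x)=(x(1-x))^{2\ell}$ on $[0,1]$ and $\psi=0$ elsewhere, and put $\phi_k=\psi(k/t')$. We have $|\psi^{(\ell)}|\le C\psi^{1/2}$, and $\psi$ is monotone between consecutive grid points. Hence

$$|\Delta^\ell\phi_{k-\ell}|\le Ct^{-\ell}\Big(\sum_{i=0}^\ell\phi_{k-i}\Big)^{1/2}.$$

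Summation by parts, the Cauchy–Schwarz inequality and (7) give

$$\Sigma:=\sum_k\phi_kd_k=(-1)^\ell\sum_kz_k\,\Delta^\ell\phi_{k-\ell}\le Ct^{1/2-\ell}\,\Sigma^{1/2}.$$

Thus $\Sigma\le Ct^{1-2\ell}$. On the middle half of the run $\phi_k\ge c$, and $\delta_k\le d_k$ throughout. This proves (c). ∎

Our first scheme stores only the clock. Fix $C^\infty$ functions $\varphi_1,\varphi_2$ on $\mathbb R$. We require $\varphi_1\ge0$ on $[0,\infty)$, $\varphi_1(x)=x$ on $[0,1]$ and $\varphi_1(x)=0$ for $x\ge2$. We also require $\varphi_2(x)=1/x$ for $x\ge1$.

**Iterative algorithm (I).** Start from any $(u,w)\in\mathbb R^N$, with $\ell=N$. At each step:

(i) Output $X=e^w\varphi_2(e^wA^TA)A^T$.

(ii) Advance the clock (5) with $\delta=\operatorname{tr}\varphi_1(e^wA^TA)$.

A $C^\infty$ scalar function induces a $C^\infty$ function of a symmetric matrix, so both the update and the output are $C^\infty$.

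**Theorem 3.** For every $N\ge1$, algorithm (I) is unconditionally convergent, and $T_\rho(\kappa)=O(\kappa^{1/N})$ for every $\rho$. Hence the order in Theorem 1 is the best possible.

**Proof.** If $A=0$, then $X=0$ and $\delta=0$, and Lemma 2(a,b) applies. Otherwise let $\sigma$ be the smallest nonzero singular value. Then

- $\delta\ge e^w\sigma^2$ if $e^w\sigma^2\le1$;
- $X=A^+$ if $e^w\sigma^2\ge1$;
- $\delta=0$ if $e^w\sigma^2\ge2$.

By the third fact and Lemma 2(b), $w_k$ is bounded. By Lemma 2(a), the state converges and $\delta_k\to0$. The first two facts then give $X_k=A^+$ for all large $k$.

Now let $\sigma\ge1/\kappa$. By Lemma 2(c), the number of steps with $w_k\in[j,j+1]$ and $e^{w_k}\sigma^2<1$ is at most $C+C(e^{-j}\kappa^2)^{1/(2N)}$. The sum over the integers $-\rho-1\le j\le2\log\kappa$ is $O(\kappa^{1/N})$. ∎

Algorithm (I) puts all its linear algebra into two matrix functions. Our second scheme avoids them. It returns to the KKT equations of (1), inserts the gain $\lambda$, and tracks $(I+\lambda B)^{-1}$ by matrix products.

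Let $g(S)\in[0,1]$ be a $C^\infty$ function of $\|S\|_F^2$ that equals one for $\|S\|_F\le\frac18$ and zero for $\|S\|_F\ge\frac14$. With $x_+=\max\{x,0\}$, we measure stagnation by

$$D(R,R')=\frac{\big(4\|R'\|_F^2-\|R\|_F^2\big)_+^2}{\|R\|_F^2+\|R'\|_F^2},\qquad D(0,0)=0 .$$

The gradient of $D$ is homogeneous of degree one and locally Lipschitz away from the origin, so it is Lipschitz.

**Iterative algorithm (II).** Start from any $Y\in\mathbb R^{n\times m}$, $W\in\mathbb R^{n\times n}$ and $(u,w)\in\mathbb R^\ell$. At each step:

(i) Output $X=A^TAY$, and compute

$$\lambda=e^w,\quad M=I+\lambda B,\quad S=I-MW,\quad K=\lambda BW,\quad R=A^T-BY.$$

(ii) Update the matrices by

$$Y'=Y+g(S)\,\lambda WK^TR,\qquad W'=W+\Big(g(S)W+\frac{1-g(S)}{\operatorname{tr}M}I\Big)S.$$

The new residual is $R'=(I-g(S)KK^T)R$.

(iii) Advance the clock (5) with

$$\delta=g(2S)\Big(\lambda D(R,R')+\big(\|X\|_F^4-\lambda\big)_+^2\Big).$$

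A step uses at most nine matrix products, counting the two that form $B$, and it inverts no matrix. The update is smooth, and for square matrices it is symmetric. By Corollary 1, no competitor in that class with the same storage has an exponent below $1/(\ell+6)$ when $n\ge3$.

**Theorem 4.** (i) Algorithm (II) is unconditionally convergent, and $\|A^T-BY_k\|_F$ is nonincreasing.

(ii) If $\|A\|=1$, $\|A^+\|\le\kappa$, the initial state has norm at most $\rho$, and $0<\varepsilon\le\frac12$, then

$$\|X_k-A^+\|\le\varepsilon\|A^+\|\quad\text{for all }k\ge C\big(\kappa^{1/\ell}+\log(1/\varepsilon)\big).$$

**Proof.** *Tracking the inverse.* Put $s_k=\|S_k\|_F$, $g_k=g(S_k)$ and $\tau_k=\lambda_{k+1}/\lambda_k-1$. Then $\tau_k\le2(w_{k+1}-w_k)\le1/(50\sqrt n)$. For $\hat S_k=I-M_kW_{k+1}$ we have

$$\hat S_k=\Big(g_kS_k+(1-g_k)\Big(I-\frac{M_k}{\operatorname{tr}M_k}\Big)\Big)S_k,\qquad S_{k+1}=\hat S_k-\tau_k(I-M_k^{-1})(I-\hat S_k).$$

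Since $M_k\succeq I$ and $n\ge2$,

$$\|\hat S_k\|_F\le\Big(1-\frac1{\operatorname{tr}M_k}\Big)s_k,\qquad s_{k+1}\le(1+\tau_k)\|\hat S_k\|_F+\tau_k\sqrt n. \tag{8}$$

If $s_k\le\frac18$, then $\hat S_k=S_k^2$, and (8) gives $s_{k+1}\le\frac1{16}$. This bound then persists.

Until that happens, $\delta_k=0$. Lemma 2(b) then gives $w_k\le w_0+2$ and $\sum\tau_k\le4$. So (8) yields $s_{k+1}\le qs_k+\tau_k(s_k+\sqrt n)$ with a fixed $q<1$. Over this stretch $s_k+\sqrt n\le e^4(s_0+\sqrt n)$, and consequently

$$(1-q)\sum s_k\le s_0+4e^4(s_0+\sqrt n).$$

Each term of the sum exceeds $\frac18$. Hence $s_k\le\frac1{16}$ for all $k\ge k_0$, where $k_0$ is bounded in terms of $\|A\|$ and the norm of the initial state.

*The residual.* We have $K=(I-M^{-1})(I-S)$. If $g(S)>0$, then $\|K\|^2\le25/16<2$. Thus $\|R_k\|_F$ never increases.

Suppose $A\ne0$, let $\sigma$ be its smallest nonzero singular value, and put $x_k=\lambda_k\sigma^4$. For $k\ge k_0$,

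$$\tfrac78(I-M_k^{-1})^2\preceq K_kK_k^T\preceq(17/16)^2I .$$

The columns of $R_k$ lie in the range of $A^T$, which is invariant under $K_kK_k^T$. Therefore

$$\|R_{k+1}\|_F\le\max\Big\{\frac12,\ 1-\frac78\Big(\frac{x_k}{1+x_k}\Big)^2\Big\}\|R_k\|_F\qquad(k\ge k_0). \tag{9}$$

Also $A^+-X_k=(A^TA)^+R_k$, so

$$\|X_k-A^+\|_F\le\sigma^{-2}\|R_k\|_F. \tag{10}$$

*Convergence.* By (10), $X_k$ is bounded. If $x_k\ge4$, the factor in (9) is $\frac12$, and $D$ vanishes. Thus $\delta_k=0$ once $k\ge k_0$ and

$$\lambda_k\ge\max\big\{4\sigma^{-4},\ \sup_i\|X_i\|_F^4\big\}. \tag{11}$$

If $A=0$, then $R_k$, $X_k$ and $\delta_k$ vanish for all $k$. In either case Lemma 2(a,b) shows that the clock converges.

Then $\tau_k\to0$. Together with $\hat S_k=S_k^2$ and (8), this gives $S_k\to0$, so $W_k$ converges. By (9), $R_k\to0$ geometrically. The increments of $Y_k$ are $O(\|R_k\|_F)$, so $Y_k$ converges, and (10) gives $X_k\to A^+$. This proves (i).

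*The number of steps.* We may assume $\kappa=1/\sigma$. Now $k_0$ and $\|R_0\|_F$ are $O(1)$. By (10), (11) and Lemma 2(b), $w_k\le8\log\kappa+C$ for all $k$. We divide the steps after $k_0$ into three stages.

The first stage lasts while $\|R_k\|_F>1/(2\kappa)$. At most $C\log(2\kappa)$ of its steps have $\|R_{k+1}\|_F<\frac34\|R_k\|_F$. At each of the others $D\ge\frac12\|R_k\|_F^2$, so

$$\delta_k\ge e^{w_k}/(8\kappa^2). \tag{12}$$

Let $t_j$ be the number of steps of this stage with $w_k\in[j,j+1]$. If $t_j$ exceeds a large multiple of $\log(2\kappa)$, then (12) holds on at least half of the set given by Lemma 2(c). Hence

$$t_j\le C\log(2\kappa)+C(e^{-j}\kappa^2)^{1/(2\ell)} .$$

Summing over $-\rho-1\le j\le8\log\kappa+C$ bounds the first stage by $C\kappa^{1/\ell}$.

From then on $\|X_k\|_F\ge\kappa/2$, by (10). The second stage lasts while $\lambda_k\le\kappa^4/32$. There $\delta_k\ge2^{-10}$, so by (6) it has $O(\log(2\kappa))$ steps.

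In the third stage $x_k\ge1/32$, and the factor in (9) is at most an absolute constant less than one. By (10), the relative error is at most $\kappa\|R_k\|_F$, which starts this stage at or below $\frac12$. It is at most $\varepsilon$ after $O(\log(1/\varepsilon))$ further steps, and it remains so. ∎

## V. ILLUSTRATIVE EXAMPLES

The following examples are exact calculations. The last two show that neither hypothesis of Theorem 1 can be dropped.

**Example 1.** Let $A=\operatorname{diag}(1,1,1/\kappa)$ and $Y_0=0$. The relative error of (1) in the last diagonal entry is $(1+\kappa^{-4})^{-k}$, so halving it takes at least $\kappa^4\log2$ steps. By Corollary 1, no symmetric, smooth, unconditionally convergent iteration that stores one matrix has a worst-case exponent below $1/3$. With a second matrix and ten scalars, algorithm (II) takes $O(\kappa^{1/10})$ steps.

**Example 2.** Keep the output of algorithm (I), and replace its clock by $w'=w+1$. This iteration is $C^\infty$, and its output equals $A^+$ for all $k\ge2\log\kappa+\rho$. Its state diverges on every matrix, in agreement with Theorem 2(ii).

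**Example 3.** In algorithm (II), replace the clock by

$$w'=w+\min\{\eta,\ \tfrac12\operatorname{dist}(w,\mathbb Z)+\delta\}.$$

The update is now locally Lipschitz but not differentiable. Inequality (6) and Lemma 2(a,b) still hold, so the iteration is unconditionally convergent.

In the first stage of the proof of Theorem 4, one step satisfying (12) moves $w$ at least $c\kappa^{-2}$ beyond an integer $j$. Apart from $O(1)$ steps of size $\eta$, the distance from $j$ then grows by the factor $3/2$ until the midpoint is passed. After that, the distance to $j+1$ is at least halved at each step. Once it is below $c\kappa^{-2}$, the next step satisfying (12) passes $j+1$.

Thus $t_j=O(\log(2\kappa))$, and the total is $O(\log^2(2\kappa)+\log(1/\varepsilon))$ steps. Theorem 1 therefore does not extend to merely Lipschitz updates. The unaccelerated algorithm of [1] has an update of that kind and is not covered by our lower bounds.

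## VI. CONCLUSION

For smooth stationary iterations on $m\times n$ matrices with $(m-1)(n-1)\ge2$, convergence of the state without any condition costs a power of the condition number. With $N$ state variables and unrestricted work per step, the optimal exponent is exactly $1/N$. The exponent 4 of the accelerated KKT scheme can be made arbitrarily small by storing one more matrix and finitely many scalars, with no matrix inversion. A logarithmic count cannot be reached in this class. These results concern exact arithmetic and large $\kappa$. The constants depend on the dimensions and on the length of the clock, and we make no claim about floating-point performance.

## References

1) Y. Xia, T. Chen, J. Shan, A novel iterative method for computing generalized inverse, *Neural Computation*, 26(2), 2014.

2) A. Ben-Israel, T. N. E. Greville, *Generalized Inverses: Theory and Applications*, 2nd ed., Springer, 2003.

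3) G. Schulz, Iterative Berechnung der reziproken Matrix, *Z. Angew. Math. Mech.*, 13, 1933.

4) A. Ben-Israel, D. Cohen, On iterative computation of generalized inverses and associated projections, *SIAM J. Numer. Anal.*, 3, 1966.

5) T. Söderström, G. W. Stewart, On the numerical properties of an iterative method for computing the Moore–Penrose generalized inverse, *SIAM J. Numer. Anal.*, 11, 1974.

6) V. Pan, R. Schreiber, An improved Newton iteration for the generalized inverse of a matrix, with applications, *SIAM J. Sci. Stat. Comput.*, 12, 1991.

7) V. Y. Pan, F. Soleymani, L. Zhao, Highly efficient computation of generalized inverse of a matrix, arXiv:1604.07893.

8) R. M. Gower, P. Richtárik, Linearly convergent randomized iterative methods for computing the pseudoinverse, arXiv:1612.06255.

9) Y. Arjevani, S. Shalev-Shwartz, O. Shamir, On lower and upper bounds in smooth and strongly convex optimization, *J. Mach. Learn. Res.*, 17, 2016.

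10) M. Dereziński, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of Ax = b, arXiv:2602.04842.

11) H. Boche, A. Fono, G. Kutyniok, Turing meets Moore-Penrose: Computing the pseudoinverse on Turing machines, arXiv:2212.02940.

12) C. McMullen, Families of rational maps and iterative root-finding algorithms, *Ann. of Math.*, 125, 1987.

13) Y. Pomeau, P. Manneville, Intermittent transition to turbulence in dissipative dynamical systems, *Comm. Math. Phys.*, 74, 1980.

14) S.-N. Chow, K. J. Palmer, On the numerical computation of orbits of dynamical systems: the higher dimensional case, *J. Complexity*, 8, 1992.

15) E. Mitidieri, S. I. Pohozaev, A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities, *Proc. Steklov Inst. Math.*, 234, 2001.

16) V. Y. Pan, M. Kunin, R. E. Rosholt, H. Kodal, Homotopic residual correction processes, *Math. Comp.*, 75, 2006.
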